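\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\T}{^{\mathrm T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}

\title{A short proof of the Shorten--Narendra theorem on common quadratic Lyapunov functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two real stable matrices $A$ and $B$ which differ by a matrix of rank one share a quadratic Lyapunov function exactly when no eigenvalue of $AB$ is real and negative. Shorten and Narendra deduced this from the Kalman--Yakubovich--Popov lemma, and King and Nathanson deduced it from a theorem on intersecting cones, which they proved using the theory of moments. We obtain both theorems from one short argument. Apart from the usual separating hyperplane, it needs only a suitable eigenvector of a skew-symmetric matrix and the fact that the determinant is affine in a rank one direction.
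\end{abstract}

\noindent{\bf Key words:} common quadratic Lyapunov function; rank one perturbation; skew-symmetric matrix.

\medskip
\noindent{\bf AMS Subject Classification:} 15A45, 34D20, 93D30

\section{Introduction and statement of results}

The purpose of this paper is to give a short, self-contained proof of the spectral test of Shorten and Narendra \cite{SN} for a common quadratic Lyapunov function (CQLF). A real $n\times n$ matrix is called {\it stable} when all of its eigenvalues have negative real part. A CQLF for two such matrices $A$ and $B$ is a positive definite form $\bx\T P\bx$ whose symmetric matrix $P$ obeys
\begin{equation}\label{cqlf}
PA+A\T P<0,\qquad PB+B\T P<0 .
\end{equation}
The positivity of $P$ need not be checked separately. If $A$ is stable and $Q=-(PA+A\T P)>0$, then $P=\int_0^\infty e^{sA\T}Q\,e^{sA}\,ds>0$.

\begin{thm}\label{thmSN}{\rm [Shorten and Narendra]}
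Two real stable matrices $A$ and $B$ with $\operatorname{rank}(A-B)=1$ have a CQLF if and only if no eigenvalue of $AB$ is real and negative.
\end{thm}

The usual proof \cite{SN,SMOC,SCWKM} has three stages. The condition on $AB$ is rewritten as an inequality for a resolvent on the imaginary axis. The Kalman--Yakubovich--Popov (KYP) lemma \cite{Kal} then solves an associated Lur'e problem, and the solution is converted into a CQLF. Most of the work lies in the KYP lemma, whose shortest proofs known to us are the duality arguments of Rantzer \cite{Ran} and of Balakrishnan and Vandenberghe \cite{BV}. King and Nathanson \cite{KN} avoided that lemma by using companion forms, Hankel matrices and the discrete moment problem. Laffey and \v{S}migoc \cite{LS} gave a further proof, with extensions to unstable and complex matrices. (We cite \cite{LS} from memory, and have not compared the arguments in detail.)

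Like King and Nathanson, we start from the dual form of (\ref{cqlf}). It is a standard application of the separating hyperplane theorem, and the proof is included in Appendix~A.

\begin{prop}\label{dual}
Let $A$ and $B$ be real $n\times n$ matrices. Then (\ref{cqlf}) has no real symmetric solution $P$ if and only if
\begin{equation}\label{XY}
AX+XA\T+BY+YB\T=0
\end{equation}
for some real symmetric matrices $X,Y\geq0$, not both zero.
\end{prop}

Our main step passes directly from (\ref{XY}) to an eigenvalue of $AB$. It does not require stability.

\begin{thm}\label{main}
Let $A$ and $B$ be real $n\times n$ matrices with $\operatorname{rank}(A-B)\leq1$. If (\ref{XY}) holds for real symmetric $X,Y\geq0$, not both zero, then $AB$ has an eigenvalue in $(-\infty,0]$.
\end{thm}

Theorem \ref{thmSN} follows quickly. If the stable pair $(A,B)$ has no CQLF, then Proposition \ref{dual} and Theorem \ref{main} give an eigenvalue of $AB$ in $(-\infty,0]$, and it is nonzero because stable matrices are invertible. For the converse we use a known construction \cite{MS,KN}. Let $AB\bw=-t\bw$ with $t>0$ and $\bw\neq0$ real, and put $\bx=B\bw$ and $\by=\sqrt t\,\bw$. These vectors are nonzero, and
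\[
A\bx\bx\T+B\by\by\T=t\,(\bx\bw\T-\bw\bx\T)
\]
is skew-symmetric. Thus $X=\bx\bx\T$ and $Y=\by\by\T$ solve (\ref{XY}), and by Proposition \ref{dual} there is no CQLF.

Theorem \ref{main} followed by this construction also proves the cone theorem of King and Nathanson \cite[Theorem 3]{KN}: {\it for stable matrices with a rank one difference, if (\ref{XY}) has a solution with nonzero $X,Y\geq0$, then it has a solution with $X,Y\geq 0$ both of rank one.}

The same reasoning applies without stability, since a singular $A$ or $B$ plainly rules out (\ref{cqlf}). So for any real pair with $\operatorname{rank}(A-B)\leq1$, a symmetric solution of (\ref{cqlf}) exists exactly when $AB$ has no eigenvalue in $(-\infty,0]$. Extensions of this kind appear in \cite{MSS,LS}.

Two ideas in the proof of Theorem \ref{main} come from earlier work. The first is to split a dual solution by frequency and select one piece. This is the method of \cite{Ran,BV}, which are the closest precedents for our argument; in \cite{BV} the splitting is done by diagonalizing a skew-Hermitian matrix. Its outcome (\ref{delta}) is an instance of the known link between quadratic stability and complex perturbations \cite{PD}. The second is formula (\ref{det}), a form of the identity relating $AB$ to the circle criterion in \cite{SN,SMOC}.

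The simplification offered here is to work with the matrix $AX+BY$ itself, in coordinates where $X+Y$ is a projection. This matrix is already skew-symmetric, and the only inequality needed is $\|X-Y\|\leq1$. As a result the Lur'e problem, the resolvent, the frequency at infinity and the factorization lemmas of the KYP route all drop out. So do the controllability reduction, the companion form and the moment theory of \cite{KN}.

Section 2 describes the change of coordinates, and Section 3 proves Theorem \ref{main}.

\section{Reduction to the case where $X+Y$ is a projection}

Let $R$ be real and invertible. Replacing $A,B,X,Y$ by
\[
RAR^{-1},\qquad RBR^{-1},\qquad RXR\T,\qquad RYR\T
\]
preserves the hypotheses of Theorem \ref{main} and the spectrum of $AB$. Since $X+Y$ is positive semidefinite and nonzero, we may therefore assume that
\[
Z=X+Y=\begin{pmatrix}I_r&0\\0&0\end{pmatrix},\qquad 1\leq r\leq n .
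\]
Let $V\subseteq\mathbb C^n$ be the span of the first $r$ coordinate vectors, and set
\[
W=X-Y,\qquad K=AX+BY .
\]
The last $n-r$ diagonal entries of the positive semidefinite matrices $X$ and $Y$ are zero, and hence so are their last $n-r$ rows and columns. Also $-Z\leq W\leq Z$. Thus, in the Euclidean operator norm,
\begin{equation}\label{W}
W=ZW=WZ,\qquad \|W\|\leq1 .
\end{equation}
Equation (\ref{XY}) says that $K\T=-K$. The last $n-r$ columns of $K$ vanish, so its last $n-r$ rows vanish too, and $K$ maps $V$ into $V$.

\section{Proof of Theorem \ref{main}}

\subsection{Choosing an eigenvector of $AX+BY$}

Put $C=(A+B)/2$. By the rank hypothesis there are real vectors $\bu,\bv$ such that
\[
A=C+\bu\bv\T,\qquad B=C-\bu\bv\T,\qquad\text{and hence}\qquad K=CZ+\bu\bv\T W .
\]
By the spectral theorem, $V$ has an orthonormal basis $\bz_1,\dots,\bz_r$ of eigenvectors of $K$, with purely imaginary eigenvalues. The real vectors $W\bv$ and $Z\bv$ lie in $V$, so Parseval's identity and (\ref{W}) give
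\[
\sum_{j=1}^r|\bv\T W\bz_j|^2=\|W\bv\|^2\leq\|Z\bv\|^2=\sum_{j=1}^r|\bv\T\bz_j|^2 .
\]
Therefore some $\bz=\bz_j$ satisfies $|\bv\T W\bz|\leq|\bv\T\bz|$. In other words, $\bv\T W\bz=\delta\,\bv\T\bz$ for some complex $\delta$ with $|\delta|\leq1$. Write $K\bz=i\omega\bz$ with $\omega$ real. Since $Z\bz=\bz$, we obtain
\begin{equation}\label{delta}
(C+\delta\,\bu\bv\T)\,\bz=K\bz=i\omega\bz .
\end{equation}

\subsection{Completion of the proof}

The determinant is multilinear and alternating in the columns. Hence for any matrix $M$ the function $s\mapsto\det(M+s\,\bu\bv\T)$ is affine, and it has real coefficients if $M$ is real. We use this fact twice. First, write
\[
\det(C-i\omega I+s\,\bu\bv\T)=p+sq .
\]
By (\ref{delta}) this vanishes at $s=\delta$, so $|p|\leq|q|$. Taking $s=\pm1$, and recalling that $B$ is real, we find $\det(A-i\omega I)=p+q$ and $\det(B+i\omega I)=\overline{p-q}$. Second,
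\[
(A-i\omega I)(B+i\omega I)=(AB+\omega^2I)+2i\omega\,\bu\bv\T .
\]
The matrix $AB+\omega^2I$ is real and $2i\omega$ is imaginary, so the determinant of the right side has real part $\det(AB+\omega^2I)$. Consequently
\begin{equation}\label{det}
\det(AB+\omega^2I)=\operatorname{Re}\big[(p+q)\,\overline{(p-q)}\,\big]=|p|^2-|q|^2\leq0 .
\end{equation}
The real polynomial $\det(AB+tI)$ is positive for large $t$, so it has a root $t\geq\omega^2\geq0$. Then $-t$ is an eigenvalue of $AB$, and Theorem \ref{main} is proved. \hfill$\square$

\appendix
\section{Proof of Proposition \ref{dual}}

For real symmetric $P,X,Y$, cyclicity of the trace gives
\begin{multline}\label{trace}
\Tr\big[(PA+A\T P)X\big]+\Tr\big[(PB+B\T P)Y\big]\\
=\Tr\big[P\,(AX+XA\T+BY+YB\T)\big].
\end{multline}
If $P$ satisfies (\ref{cqlf}) and $X,Y\geq0$ are not both zero, then the left side is negative, so (\ref{XY}) fails.

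Now suppose that (\ref{cqlf}) has no symmetric solution. In the space of pairs of real symmetric matrices, the subspace
\[
L=\{(PA+A\T P,\;PB+B\T P)\,:\,P=P\T\}
\]
is then disjoint from the open convex set of pairs of negative definite matrices. By the separating hyperplane theorem, some nonzero linear functional vanishes on $L$ and is nonpositive on that set. Write it as $(M,N)\mapsto\Tr(MX)+\Tr(NY)$, with $X,Y$ symmetric and not both zero. By continuity it is nonpositive at $(-\bx\bx\T,0)$ and $(0,-\bx\bx\T)$ for every real $\bx$, so $X,Y\geq0$. Since it vanishes on $L$, the right side of (\ref{trace}) is zero for every symmetric $P$, which gives (\ref{XY}). \hfill$\square$

\end{document}
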